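\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=3cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pm}{\mathscr{P}}

\begin{document}

\title{Convergence of the Discretized EIT Optimal Control Problem in Lipschitz Domains: A Short Proof via a Flux Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdulla and Seif posed the inverse problem of Electrical Impedance Tomography (EIT) as an optimal control problem, and proved that its finite difference approximations converge with respect to functional and control in two and three dimensions. We give a short proof of their theorem. The key step is to test the difference equation with the product of the conductivity and the potential. This bounds the discrete flux in $L_2$ without any pointwise upper bound on the conductivity. Convergence of the optimal values, and weak subsequential convergence of the controls and states, follow in every bounded Lipschitz domain, provided the discrete control sets are nonempty. The assumption of Abdulla and Seif that admissible conductivities extend beyond the domain is used only for compactness in H\"older spaces. An example shows that it cannot be dropped there.
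\end{abstract}

\noindent{\bf Key words}: Electrical Impedance Tomography, optimal control, finite differences, discrete maximum principle, flux estimate, dominating mixed smoothness

\medskip
\noindent{\bf AMS subject classifications}: 35R30, 49M25, 65N06, 65N12, 65N21

\section{Introduction}

This paper concerns the finite difference approximation of the inverse EIT problem. A body $Q\subset\R^n$ with boundary $S$ and conductivity $\sigma$ carries electrodes $E_1,\dots,E_m\subset S$ with contact impedances $Z_l>0$. In the complete electrode model \cite{SCI}, the potential $u$, the electrode voltages $U\in\R^m$ and the electrode currents $I\in\R^m$ satisfy $\sum_lU_l=\sum_lI_l=0$ and
\begin{alignat}{2}
\nabla\cdot(\sigma\nabla u)&=0 &\quad&\text{in }Q,\label{pde}\\
\sigma\,\partial_\nu u&=0 &&\text{on }S\setminus\textstyle\bigcup_lE_l,\\
u+Z_l\,\sigma\,\partial_\nu u&=U_l &&\text{on }E_l,\quad l=1,\dots,m,\label{robin}\\
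\textstyle\int_{E_l}\sigma\,\partial_\nu u\,ds&=I_l, &&l=1,\dots,m.
\end{alignat}
The {\bf Inverse EIT Problem} asks for $\sigma$ and $u$ when $Z$, $I$ and the measured voltages $U=U^*$ are known. It is a version of Calder\'on's problem \cite{Cal} with finitely many data, and it is ill-posed.

Convergence of discretized and regularized versions of this problem has been studied in several settings. Gehre, Jin and Lu \cite{GJL} treated finite elements in polyhedral and in smooth convex domains, for conductivities between two prescribed positive constants. Rondi \cite{Ron} and Felisi and Rondi \cite{FR} coupled the discretization with the noise level. Abdulla and Seif \cite{AS} took $\sigma$ and $U$ as controls, confined $\sigma$ to a ball in a Sobolev space with dominating mixed smoothness, and discretized by finite differences. Their main result \cite[Theorem 2]{AS} asserts convergence with respect to functional and control for $n=2,3$.

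The proof in \cite{AS}, which is the only one known to us, verifies a criterion of Vasil'ev \cite{Vas}. This involves control sets of radii $R\pm\epsilon$, continuity of the optimal value in the radius, and estimates for mixed differences of Steklov averages in each of the two dimensions. Convergence of the states is deduced from an energy estimate, interpolation results of \cite{AP}, and estimates of two boundary remainders. One of these needs a uniform bound on the discrete conductivities, which is taken from an embedding theorem \cite{Abd}.

Our goal is to prove the same theorem without these steps. Three observations replace them.
\begin{itemize}
\item The discrete potential obeys a maximum principle, so the test function $\sigma u$ gives an $L_2$ bound for the discrete flux. We take the weak limit of the flux on all of $\R^n$. No boundary remainder appears, and no upper bound on $\sigma$ is needed.
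\item By convexity, multilinear interpolation does not increase the norm of a control. Hence the radius $R$ never changes, and the whole argument takes place in one compact set.
\item It suffices to discretize smooth controls. For these the discrete norm is a Riemann sum.
\end{itemize}

Several ingredients are borrowed. The final comparison of minima is the usual argument of $\Gamma$-convergence \cite{Bra}. It is used for EIT, with nodal values of smooth competitors, in \cite[Theorem 3.1]{GJL}. The joint use of step and multilinear interpolations is classical \cite{Lad} and also underlies \cite{AS}. A test function of the form ``$H^1$ coefficient times bounded solution'' appears in the stability estimates of Bonito, Cohen, DeVore, Petrova and Welper \cite[Theorem 2.2]{BCDPW}, for bounded coefficients. Our proofs rely only on textbook facts.

The rest of this section sets up the two control problems. Section~\ref{sec:main} states the theorem, Section~\ref{sec:prelim} contains the lemmas, and Section~\ref{sec:conv} completes the proof. Section~\ref{sec:concl} is a summary.

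\subsection{Notations}

Throughout, $Q\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain of volume $|Q|$, and the electrodes have positive surface measure. For $n=2,3$ the definitions below are those of \cite{AS}. For $K\subset\{1,\dots,n\}$ put $D^K=\prod_{i\in K}\partial/\partial x_i$, with $D^\emptyset$ the identity. The Hilbert space $\tilde H^1(Q)$ consists of the functions all of whose weak derivatives $D^K$ lie in $L_2(Q)$, with
\[
\|f\|^2_{\tilde H^1(Q)}=\sum_K\|D^Kf\|^2_{L_2(Q)} .
\]
The step $h$ runs through an arbitrary sequence in $(0,1]$ tending to zero. The letter $M$ denotes constants that depend neither on $h$ nor on the control.

We use the following standard properties of bounded Lipschitz domains. For the first see \cite{Nec}. The second is read off from the local graph representation of $S$.
\begin{itemize}
\item[(L1)] The embedding $H^1(Q)\to L_2(Q)$ and the trace map $H^1(Q)\to L_2(S)$ are compact. Restrictions of functions in $C_c^\infty(\R^n)$ are dense in $H^1(Q)$.
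\item[(L2)] $S$ has zero volume, and its part in a cube of side $h$ has surface measure at most $Mh^{n-1}$. Each point of $\overline Q$ lies in an open ball $B$ for which there is an open ball $V$ with $x+tV\subset Q$ for all $x\in Q\cap B$ and $0<t\le1$.
\end{itemize}

\subsection{EIT Optimal Control Problem}

Fix $\beta,\sigma_0,R>0$. Problem $\mathcal E$ is to minimize
\begin{equation}\label{cost}
\J(v)=\sum_{l=1}^m\Big|\int_{E_l}\frac{U_l-u}{Z_l}\,ds-I_l\Big|^2+\beta|U-U^*|^2
\end{equation}
over the control set
\[
\F^R=\Big\{v=(\sigma,U)\in\tilde H^1(Q)\times\R^m:\ \sum_lU_l=0,\ \ \|\sigma\|^2_{\tilde H^1(Q)}+|U|^2\le R^2,\ \ \sigma\ge\sigma_0\Big\}.
\]
The state $u=u(\cdot;v)\in H^1(Q)$ is the weak solution of \eqref{pde}--\eqref{robin}. That is, for every $\eta\in H^1(Q)$ the integrals below exist and
\begin{equation}\label{weak}
\int_Q\sigma\nabla u\cdot\nabla\eta\,dx+\sum_l\frac1{Z_l}\int_{E_l}(u-U_l)\,\eta\,ds=0 .
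\end{equation}
Taking for $\eta$ the difference of two solutions shows that there is at most one. Existence, even for unbounded $\sigma$, will come out of the proof.

The set $\F^R$ is bounded, closed and convex, so it is weakly compact in $\tilde H^1(Q)\times\R^m$. By (L1), its weak topology coincides with the norm topology of
\[
X=L_2(Q)\times\R^m .
\]
Thus $\F^R$ is a compact subset of $X$.

\subsection{Discrete Optimal Control Problem}

For $\alpha\in\mathbb Z^n$ let $C_h^\alpha=h\alpha+[0,h]^n$. Let $\A^+$ index the cells $C_h^\alpha$ that meet $Q$, and let $Q_h\supset\overline Q$ be their union. The $K$-face with corner $h\alpha$ is the set $h\alpha+\sum_{i\in K}[0,h]e_i$. Let $\A_K$ index the $K$-faces contained in $Q_h$.\footnote{For $0<|K|<n$ one may instead ask only that the vertices of the face lie in $Q_h$. Nothing below changes.} In particular, $\A:=\A_\emptyset$ indexes the grid points of $Q_h$, and $\A_i:=\A_{\{i\}}$ indexes its edges in direction $e_i$. We have $\A^+\subset\A_K\subset\A$.

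For a grid function $[w]_h=(w_\alpha)_{\alpha\in\A}$ put $\delta_iw_\alpha=(w_{\alpha+e_i}-w_\alpha)/h$, $\delta^K=\prod_{i\in K}\delta_i$, and
\[
\|\delta^Kw\|_h^2=h^n\sum_{\alpha\in\A_K}(\delta^Kw_\alpha)^2,\qquad
\|\nabla_hw\|_h^2=\sum_{i=1}^n\|\delta_iw\|_h^2 .
\]
The \emph{multilinear interpolation} $w_h'$ is the continuous function on $Q_h$ that equals $w_\alpha$ at $h\alpha$ and is affine in each variable on each cell. The \emph{step interpolation} $\tilde w_h$ equals $w_\alpha$ on $C_h^\alpha$ for $\alpha\in\A^+$. A point common to several of these cells is assigned to one of them, say the first in lexicographic order. If $\Gamma_{l\alpha}$ is the surface measure of the part of $E_l$ assigned to $C_h^\alpha$, then
\[
\sum_\alpha\Gamma_{l\alpha}w_\alpha=\int_{E_l}\tilde w_h\,ds .
\]
This identity is also used in \cite{AS}; it requires that a piece of an electrode lying in a grid plane be counted once. We write all electrode sums as integrals.

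The discrete control set is
\[
\F_h^R=\Big\{[v]_h=([\sigma]_h,U):\ \sum_lU_l=0,\ \ \sum_K\|\delta^K\sigma\|_h^2+|U|^2\le R^2,\ \ \sigma_\alpha\ge\sigma_0\text{ on }\A\Big\},
\]
and the interpolating map is $\Pm_h([v]_h)=(\sigma_h',U)$.

\begin{definition}
Given $[v]_h\in\F_h^R$, put $\kappa_\alpha=\sigma_\alpha$ on $\A^+$ and $\kappa_\alpha=1$ on $\A\setminus\A^+$. A \emph{discrete state} is a grid function $[u]_h$ such that
\begin{equation}\label{dweak}
h^n\sum_{i=1}^n\sum_{\alpha\in\A_i}\kappa_\alpha\,\delta_iu_\alpha\,\delta_i\eta_\alpha+\sum_l\frac1{Z_l}\int_{E_l}(\tilde u_h-U_l)\,\tilde\eta_h\,ds=0
\end{equation}
for all grid functions $[\eta]_h$.
\end{definition}

The terms with $\alpha\notin\A^+$ make up the stabilizing form $J_h([u]_h,[\eta]_h)$ of \cite{AS}. The discrete state exists and is unique by Lemma~\ref{lem:max}. Problem $\mathcal E_h$ is to minimize over $\F_h^R$ the functional
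\begin{equation}\label{dcost}
\J_h([v]_h)=\sum_{l=1}^m\Big|\int_{E_l}\frac{U_l-\tilde u_h}{Z_l}\,ds-I_l\Big|^2+\beta|U-U^*|^2 .
\end{equation}

\section{Main Result}\label{sec:main}

From now on we assume
\begin{equation}\label{slater}
R^2>\sigma_0^2|Q| .
\end{equation}
Otherwise every $\F_h^R$ is empty, because $h^n\#\A>h^n\#\A^+\ge|Q|$.

It is a standing assumption in \cite[Section 1.3]{AS} that admissible conductivities extend to $Q+B_1(0)$ and retain there the conditions that define the control set. We need only the following weaker form, and only for the last assertion of the theorem.
\begin{itemize}
\item[(E)] If $(\sigma,U)\in\F^R$, then $\sigma$ is the restriction of an element of $\tilde H^1(Q+B_1(0))$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $Q$ be a bounded Lipschitz domain and let \eqref{slater} hold. Then $\F_h^R\neq\emptyset$ for small $h$, and the values $\J_{h*}=\inf_{\F_h^R}\J_h$ and $\J_*=\inf_{\F^R}\J$ satisfy
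\begin{equation}\label{values}
\lim_{h\to0}\J_{h*}=\J_* .
\end{equation}
Let $0<\epsilon_h\to0$, let $[v]_{h,\epsilon}\in\F_h^R$ satisfy
\begin{equation}\label{near}
\J_h([v]_{h,\epsilon})\le\J_{h*}+\epsilon_h,
\end{equation}
and put $v_h=\Pm_h([v]_{h,\epsilon})$. Then the following hold.
\begin{itemize}
\item[(a)] $v_h\in\F^R$ and $\J(v_h)\to\J_*$.
\item[(b)] The sequence $\{v_h\}$ is precompact in the product of the weak topology of $\tilde H^1(Q)$ and the Euclidean topology of $\R^m$. All its limit points are optimal controls for Problem $\mathcal E$.
\item[(c)] For each such limit point $v_*$ there is a subsequence along which $v_h\to v_*$ and the interpolations $u_h'$ of the discrete states of $[v]_{h,\epsilon}$ converge to $u(\cdot;v_*)$ weakly in $H^1(Q)$, strongly in $L_2(Q)$ and almost everywhere in $Q$.
\item[(d)] If {\rm(E)} holds, then $\{v_h\}$ is precompact in $C^{0,\mu}(\overline Q)\times\R^m$ for $0<\mu<\frac12$. All its limit points in this space are optimal controls, and (c) applies to them.
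\end{itemize}
\end{theorem}

For $n=2,3$ this contains \cite[Theorem 2]{AS}. Remark~\ref{rem:ball} shows that (d) can fail without (E).

\section{Preliminary Results}\label{sec:prelim}

\begin{lemma}[Discrete Maximum Principle]\label{lem:max}
Each $[v]_h\in\F_h^R$ has a unique discrete state, and $|u_\alpha|\le R$ for all $\alpha\in\A$.
\end{lemma}

\begin{proof}
Identity \eqref{dweak} is the Euler equation of
\[
W([w]_h)=h^n\sum_i\sum_{\A_i}\kappa_\alpha(\delta_iw_\alpha)^2+\sum_l\frac1{Z_l}\int_{E_l}(\tilde w_h-U_l)^2\,ds .
\]
If the quadratic part of $W$ vanishes at $[w]_h$, then $[w]_h$ is constant because $Q_h$ is connected, and the electrode terms force the constant to be zero. So $W$ has exactly one critical point, which is its unique minimizer. Truncation at the levels $\pm R$ is $1$-Lipschitz and fixes each $U_l$, so it does not increase $W$. Therefore it leaves the minimizer unchanged.
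\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
For every grid function $[w]_h$ we have $w_h'\in\tilde H^1(Q)$ and
\begin{gather}
\|D^Kw_h'\|_{L_2(Q)}\le\|\delta^Kw\|_h\quad\text{for all }K,\label{contr}\\
\|w_h'-\tilde w_h\|^2_{L_2(Q)}+h\,\|w_h'-\tilde w_h\|^2_{L_2(S)}\le Mh^2\|\nabla_hw\|_h^2 .\label{osc}
\end{gather}
Moreover, $\Pm_h(\F_h^R)\subset\F^R$.
\end{lemma}

\begin{proof}
The function $w_h'$ is a linear combination of products of one-dimensional hat functions. Hence it lies in $\tilde H^1(Q)$, and $D^Kw_h'$ can be computed cell by cell.

Let $N=2^{n-|K|}$. On a cell with local coordinates $t\in[0,1]^n$, the function $D^Kw_h'$ is a convex combination of the values of $\delta^Kw$ on the $N$ $K$-faces of the cell. Each weight is a product of factors $t_j$ or $1-t_j$ over $j\notin K$, so it has mean $1/N$. By convexity of the square, the integral of $(D^Kw_h')^2$ over the cell is at most $h^n/N$ times the sum of $(\delta^Kw)^2$ over these faces. A $K$-face belongs to at most $N$ cells, so summation gives \eqref{contr}. The case $K=\emptyset$ of the convex combination also shows that interpolation preserves the lower bound $\sigma_0$. Thus $\Pm_h(\F_h^R)\subset\F^R$.

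On $C_h^\alpha$ the function $w_h'$ lies between its extreme vertex values. Hence $|w_h'-w_\alpha|^2$ is at most $Mh^2$ times the sum of $(\delta_iw)^2$ over the edges of the cell. Integrate over $Q\cap C_h^\alpha$ and over $S\cap C_h^\alpha$, whose measures are at most $h^n$ and $Mh^{n-1}$. Summing over $\A^+$ gives \eqref{osc}.
\end{proof}

Define the \emph{discrete flux} $q_h:\R^n\to\R^n$ as follows. Its component $q_h^i$ equals $\kappa_\alpha\delta_iu_\alpha$ in the interior of $C_h^\alpha$ for $\alpha\in\A_i$, and is zero elsewhere. The next lemma is the key estimate.

\begin{lemma}[Discrete Flux Estimate]\label{lem:flux}
For all $[v]_h\in\F_h^R$,
\[
\|q_h\|_{L_2(\R^n)}+\|\nabla_hu\|_h+\|u_h'\|_{H^1(Q)}\le M .
\]
\end{lemma}

\begin{proof}
Take $\eta_\alpha=\sigma_\alpha u_\alpha$ in \eqref{dweak}. Since $\delta_i\eta_\alpha=\sigma_\alpha\delta_iu_\alpha+u_{\alpha+e_i}\delta_i\sigma_\alpha$, we get
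\[
h^n\sum_i\sum_{\A_i}\kappa_\alpha\sigma_\alpha(\delta_iu_\alpha)^2
=-h^n\sum_i\sum_{\A_i}(\kappa_\alpha\delta_iu_\alpha)\,u_{\alpha+e_i}\,\delta_i\sigma_\alpha
-\sum_l\frac1{Z_l}\int_{E_l}(\tilde u_h-U_l)\,\tilde u_h\tilde\sigma_h\,ds .
\]
Put $c=\min(1,\sigma_0)$, so that $\sigma_\alpha\ge c\kappa_\alpha$. The quantities $|u_\alpha|$, $|U_l|$ and $\|\nabla_h\sigma\|_h$ are at most $R$, so the Cauchy--Schwarz inequality gives
\[
c\,\|q_h\|^2_{L_2(\R^n)}\le R^2\|q_h\|_{L_2(\R^n)}+M\|\tilde\sigma_h\|_{L_2(S)} .
\]
By \eqref{contr} and the trace theorem, $\|\sigma_h'\|_{L_2(S)}\le M$. Then $\|\tilde\sigma_h\|_{L_2(S)}\le M$ by \eqref{osc}, and the bound for $q_h$ follows. Since $\kappa_\alpha\ge c$, we have $\|\nabla_hu\|_h\le c^{-1}\|q_h\|_{L_2(\R^n)}$. Finally, \eqref{contr} and $|u_h'|\le R$ bound $u_h'$ in $H^1(Q)$.
\end{proof}

\begin{lemma}[Approximation of Controls]\label{lem:rec}
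For every $v\in\F^R$ there are $[v]_h\in\F_h^R$, defined for all small $h$, such that $\Pm_h([v]_h)\to v$ in $X$.
\end{lemma}

\begin{proof}
The claim is that $\operatorname{dist}_X(v,\Pm_h(\F_h^R))\to0$. By the triangle inequality it suffices to prove this for a dense set of $v=(\sigma,U)\in\F^R$.

Suppose that $\sigma$ is smooth on $\R^n$, that $\sigma\ge\sigma_0$ everywhere, and that $\|\sigma\|^2_{\tilde H^1(Q)}+|U|^2<R^2$. Put $\sigma_\alpha=\sigma(h\alpha)$. Then $\delta^K\sigma_\alpha=D^K\sigma+O(h)$ on $C_h^\alpha$, uniformly for $\alpha\in\A_K$. These cells cover $Q$ and lie within distance $2\sqrt n\,h$ of it. As $S$ has zero volume, $\|\delta^K\sigma\|_h\to\|D^K\sigma\|_{L_2(Q)}$. So $([\sigma]_h,U)\in\F_h^R$ for small $h$, and $\sigma_h'\to\sigma$ uniformly on $Q$.

It remains to see that such controls are dense, which we do by the usual inward mollification. Let $v\in\F^R$. By \eqref{slater}, moving $v$ slightly towards $(\sigma_0,0)$ makes the norm constraint strict, so assume that it is strict. Cover $\overline Q$ by finitely many balls $B_j$ as in (L2), with associated balls $V_j$. Choose nonnegative $\zeta_j\in C_c^\infty(B_j)$ and $\rho_j\in C_c^\infty(V_j)$ with $\sum_j\zeta_j=1$ on $Q$ and $\int\rho_j=1$. Extend $f=\sigma-\sigma_0\ge0$ by zero outside $Q$, and set
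\[
f_{j,t}(x)=\int f(x+ty)\rho_j(y)\,dy,\qquad\sigma^t=\sigma_0+\sum_j\zeta_jf_{j,t}.
\]
Then $\sigma^t$ is smooth and $\sigma^t\ge\sigma_0$ on $\R^n$. For $x\in Q\cap B_j$ the average is taken over a compact subset of $Q$, so it commutes with each $D^K$. By continuity of translations in $L_2$, $f_{j,t}\to f$ in $\tilde H^1(Q\cap B_j)$ as $t\to0$. The Leibniz rule $D^K(\zeta g)=\sum_{L\subset K}D^{K\setminus L}\zeta\,D^Lg$ now gives $\sigma^t\to\sigma$ in $\tilde H^1(Q)$. In particular, $(\sigma^t,U)$ satisfies the strict constraint for small $t$.
\end{proof}

The last lemma serves only for part (d) of Theorem~\ref{thm:main}. The first half of its proof is the known embedding of spaces with dominating mixed smoothness; compare \cite{Abd}. The second half is the Banach--Steinhaus argument, which is needed only because (E) asks for no bound on the extensions.

\begin{lemma}\label{lem:holder}
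If {\rm(E)} holds, then $\Sigma=\{\sigma:(\sigma,0)\in\F^R\}$ is bounded in $C^{0,1/2}(\overline Q)$.
\end{lemma}

\begin{proof}
Multiply an extension of $\sigma\in\Sigma$ by a cutoff function to obtain a compactly supported $g\in\tilde H^1(\R^n)$ with $g=\sigma$ on $Q$. For almost every $x$,
\[
g(x)=\int_{\{y_1<x_1,\dots,y_n<x_n\}}D^{\{1,\dots,n\}}g(y)\,dy,
\]
as one sees by mollifying $g$. Inside a cube containing the support of $g$, the orthants with vertices $x$ and $x'$ differ by a set of volume $O(|x-x'|)$. The Cauchy--Schwarz inequality gives $\sigma\in C^{0,1/2}(\overline Q)$.

The set $\Sigma$ is closed, bounded and convex in $\tilde H^1(Q)$. It is the union of the sets $\Sigma_k=\{\sigma\in\Sigma:\|\sigma\|_{C^{0,1/2}(\overline Q)}\le k\}$, which are closed by the Arzel\`a--Ascoli theorem. By Baire's theorem, some $\Sigma_k$ contains a relative neighborhood of some $\sigma_1\in\Sigma$. It then contains $(1-t)\sigma_1+t\Sigma$ for some $t\in(0,1)$. Hence $\|\sigma\|_{C^{0,1/2}(\overline Q)}\le2k/t$ on $\Sigma$.
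\end{proof}

\section{Approximation Theorem and Convergence of the Discrete Problems}\label{sec:conv}

\begin{theorem}\label{thm:approx}
Let $[v]_h=([\sigma]_h,U^h)\in\F_h^R$, and suppose that $\Pm_h([v]_h)\to v=(\sigma,U)$ in $X$. Then $v\in\F^R$ and the state $u(\cdot;v)$ exists. The interpolations $u_h'$ of the discrete states converge to it weakly in $H^1(Q)$ and strongly in $L_2(Q)$ and $L_2(S)$. Moreover, $\J_h([v]_h)\to\J(v)$.
\end{theorem}

\begin{proof}
We have $v\in\F^R$ by Lemma~\ref{lem:interp}, since $\F^R$ is closed in $X$. By Lemma~\ref{lem:flux}, every subsequence has a further subsequence along which
\[
u_h'\rightharpoonup u\ \text{ in }H^1(Q),\qquad q_h\rightharpoonup q\ \text{ in }L_2(\R^n).
\]
By (L1) and \eqref{osc}, both $u_h'$ and $\tilde u_h$ converge to $u$ in $L_2(Q)$ and in $L_2(S)$. Also $\tilde\sigma_h\to\sigma$ in $L_2(Q)$ by \eqref{osc}. Since $\tilde\sigma_h,\sigma\ge\sigma_0$, it follows that $1/\tilde\sigma_h\to1/\sigma$ in $L_2(Q)$.

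We first identify $q$. It vanishes almost everywhere outside $Q$, because $q_h$ is supported within distance $2\sqrt n\,h$ of $Q$ and $S$ has zero volume. For $\varphi\in C_c^\infty(Q)$ and small $h$, the function $q_h^i/\tilde\sigma_h$ equals $(\tilde u_h(x+he_i)-\tilde u_h(x))/h$ almost everywhere on the support of $\varphi$. Therefore
\[
\int_Qq_h^i\,\frac{\varphi}{\tilde\sigma_h}\,dx=\int_Q\tilde u_h(x)\,\frac{\varphi(x-he_i)-\varphi(x)}h\,dx .
\]
In the limit, $\int_Qq^i\varphi/\sigma\,dx=-\int_Qu\,\varphi_{x_i}\,dx$. Thus $q=\sigma\nabla u$ in $Q$.

Now let $\eta\in C_c^\infty(\R^n)$ and take $\eta_\alpha=\eta(h\alpha)$ in \eqref{dweak}. On $C_h^\alpha$ we have $\eta_\alpha=\eta+O(h)$ and $\delta_i\eta_\alpha=\eta_{x_i}+O(h)$, uniformly in $\alpha$. By Lemmas~\ref{lem:max} and \ref{lem:flux},
\[
\int_{\R^n}q_h\cdot\nabla\eta\,dx+\sum_l\frac1{Z_l}\int_{E_l}(\tilde u_h-U_l^h)\,\eta\,ds=O(h).
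\]
Letting $h\to0$ gives \eqref{weak} for this $\eta$. Since $\sigma\nabla u=q\in L_2(Q)$, identity \eqref{weak} extends by density to all $\eta\in H^1(Q)$. So $u$ is the state of $v$. The state is unique, hence the whole sequence converges. Finally, $\tilde u_h\to u$ in $L_2(S)$ and $U^h\to U$, so \eqref{dcost} converges to \eqref{cost}.
\end{proof}

\begin{corollary}\label{cor:cont}
Every $v\in\F^R$ has a state, and $\J$ is continuous on $\F^R\subset X$.
\end{corollary}

\begin{proof}
Existence follows from Lemma~\ref{lem:rec} and Theorem~\ref{thm:approx}. Let $v^k\to v$ in $\F^R$. By the same two results, there are $h_k<1/k$ and $[v]_{h_k}\in\F^R_{h_k}$ with
\[
\|\Pm_{h_k}([v]_{h_k})-v^k\|_X+|\J_{h_k}([v]_{h_k})-\J(v^k)|<1/k .
\]
Then $\Pm_{h_k}([v]_{h_k})\to v$. Theorem~\ref{thm:approx} gives $\J_{h_k}([v]_{h_k})\to\J(v)$, and so $\J(v^k)\to\J(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
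The set $\F^R$ contains $(\sigma_0,0)$, so $\F_h^R\ne\emptyset$ for small $h$ by Lemma~\ref{lem:rec}. That lemma and Theorem~\ref{thm:approx} give $\limsup\J_{h*}\le\J(v)$ for every $v\in\F^R$. Hence $\limsup\J_{h*}\le\J_*$.

Take any sequence satisfying \eqref{near}; such sequences exist since $\J_h\ge0$. By Lemma~\ref{lem:interp}, the controls $v_h$ lie in the compact set $\F^R$. If a subsequence $v_{h'}$ converges to $v_*$, then Theorem~\ref{thm:approx} and \eqref{near} yield
\[
\J_*\le\J(v_*)=\lim\J_{h'}([v]_{h',\epsilon})=\lim\J_{h'*}\le\J_* .
\]
So $v_*$ is optimal and $\J_{h'*}\to\J_*$. By Corollary~\ref{cor:cont}, also $\J(v_{h'})\to\J_*$. Every subsequence of $\{v_h\}$ has a convergent subsequence, so \eqref{values} and (a) follow. So does (b), since the topology in (b) agrees on $\F^R$ with that of $X$. Part (c) is Theorem~\ref{thm:approx}, with a further subsequence for convergence almost everywhere.

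Under (E), Lemma~\ref{lem:holder} shows that $\{v_h\}$ is bounded in $C^{0,1/2}(\overline Q)\times\R^m$. By the Arzel\`a--Ascoli theorem it is precompact in $C^{0,\mu}(\overline Q)\times\R^m$ for $\mu<\frac12$. A limit point in this space is also a limit point in $X$, which proves (d).
\end{proof}

\begin{remark}\label{rem:ball}
Assumption (E) cannot be removed from (d), even for smooth domains. Let $Q$ be the unit ball and $\sigma=\sigma_0+a(1-x_1)^{1/3}$ with $a>0$. The mixed derivatives of $\sigma$ vanish, and $\sigma_{x_1}^2$ is a multiple of $(1-x_1)^{-4/3}$. The section of $Q$ at height $x_1$ has measure $O((1-x_1)^{1/2})$, so $\sigma\in\tilde H^1(Q)$. Hence $v=(\sigma,U^*)\in\F^R$ if $a$ and $U^*$ are small and $\sum_lU_l^*=0$.

Let $I_l=Z_l^{-1}\int_{E_l}(U^*_l-u(\cdot;v))\,ds$, so that $\J(v)=0$. The discrete controls given by Lemma~\ref{lem:rec} satisfy \eqref{near} with $\epsilon_h=\J_h([v]_h)+h\to0$. Their interpolations converge to $v$ in $X$. Since $\sigma\notin C^{0,\mu}(\overline Q)$ for $\mu>\frac13$, they are not precompact in $C^{0,\mu}(\overline Q)\times\R^m$ for such $\mu$. In particular, (E) fails for the ball, while \eqref{values} and (a)--(c) hold there.
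\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence theorem of Abdulla and Seif follows from an $L_2$ estimate for the discrete flux, the fact that multilinear interpolation preserves the control set, and the density of smooth controls. The argument is the same in all dimensions. Whenever $R^2>\sigma_0^2|Q|$, it gives convergence with respect to functional, and weak subsequential convergence of controls and states, in every bounded Lipschitz domain. The existence of states and of optimal controls is obtained along the way. Extendability of the conductivities enters only in the H\"older compactness of the controls, which can fail without it.

\begin{thebibliography}{99}

\bibitem{Abd} U.G. Abdulla, Generalized Newton--Leibniz formula and the embedding of the Sobolev functions with dominating mixed smoothness into H\"older spaces, arXiv:2101.09132.

\bibitem{AP} U.G. Abdulla and B. Poggi, Optimal Stefan problem, \emph{Calculus of Variations and Partial Differential Equations}, \textbf{59} (2020), 61.

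\bibitem{AS} U.G. Abdulla and S. Seif, Discretization and convergence of the EIT optimal control problem in 2D and 3D domains, arXiv:2009.03384 (2020).

\bibitem{BCDPW} A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, \emph{SIAM Journal on Mathematical Analysis}, \textbf{49} (2017); arXiv:1609.05231.

\bibitem{Bra} A. Braides, \emph{$\Gamma$-convergence for Beginners}, Oxford University Press, 2002.

\bibitem{Cal} A.P. Calder\'on, On an inverse boundary value problem, in \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Soc. Brasileira de Matem\'atica, Rio de Janeiro, 1980, 65--73.

\bibitem{FR} A. Felisi and L. Rondi, Full discretization and regularization for the Calder\'on problem, arXiv:2112.11489.

\bibitem{GJL} M. Gehre, B. Jin and X. Lu, An analysis of finite element approximation in electrical impedance tomography, \emph{Inverse Problems}, \textbf{30} (2014); arXiv:1312.1390.

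\bibitem{Lad} O.A. Ladyzhenskaya, \emph{The Boundary Value Problems of Mathematical Physics}, Springer, 1985.

\bibitem{Nec} J. Ne\v{c}as, \emph{Direct Methods in the Theory of Elliptic Equations}, Springer, 2012.

\bibitem{Ron} L. Rondi, Discrete approximation and regularisation for the inverse conductivity problem, arXiv:1702.03745.

\bibitem{SCI} E. Somersalo, M. Cheney and D. Isaacson, Existence and uniqueness for electrode models for electric current computed tomography, \emph{SIAM Journal on Applied Mathematics}, \textbf{52} (1992), 1023--1040.

\bibitem{Vas} F.P. Vasil'ev, \emph{Methods for Solving Extremal Problems}, Nauka, Moscow, 1981.

\end{thebibliography}

\end{document}
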